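\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of the Region of Attraction Estimate\\
for a Backstepping Observer of the Quasilinear Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer designed for a linear system may still work on a nonlinear one, and one would like to know for which initial errors and at which rate. Belhadjoudja and Morris gave such an estimate, in $H^1$, for a backstepping observer of the one-dimensional quasilinear heat equation. It applies to classical solutions when the state and its first two space derivatives are bounded and explicit smallness conditions hold. We give a short proof of their theorem. Our Lyapunov functional uses the mean of the transformed error in place of its $L^2$ norm, which leaves only two nonlinear terms to bound. One correction to the statement is needed: the Lipschitz constants of the diffusivity and of its derivative must cover the values of the state and of its estimate, not those of their difference. A counterexample shows that the statement fails otherwise. With this correction alone, we obtain the stated region of attraction, overshoot and rate, and one of the three smallness conditions turns out to be unnecessary.
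\end{abstract}

\section{Introduction}

Diffusion with a state-dependent coefficient describes heat transport in plasmas and flow in porous media, among other phenomena \cite{vazquez}. Sensors are often confined to the boundary, so the state has to be reconstructed by an observer.

For constant diffusivity, Smyshlyaev and Krstic \cite{SK} designed backstepping observers with any prescribed decay rate. Coron, Vazquez, Krstic and Bastin \cite{CVKB} showed, in a hyperbolic control problem, that a linear backstepping design can remain valid locally for a quasilinear system. In \cite{BM}, Belhadjoudja and Morris applied the gains of \cite{SK} to the quasilinear heat equation, and estimated the region of attraction and the decay rate in $H^1$. Their proof, the only one known to us, expands the transformed nonlinearity and bounds it term by term. It takes fifteen lemmas and two propositions. Their later paper \cite{BM2} establishes global convergence for a different observer, in $L^1$ and with a guaranteed rate limited by the diffusivity, so it does not contain the result of \cite{BM}.

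This article gives a shorter proof of \cite[Theorem 1]{BM}, based on two observations. The first is that a Lyapunov functional which contains $\|w_x\|^2$, where $w$ is the transformed error, needs only the mean of $w$ in addition. That mean is the integral of the estimation error against one cosine. The eight lemmas that \cite{BM} devotes to the $L^2$ norm are thereby replaced by one integration by parts. The second is that the backstepping transformation is the exponential of an elementary Volterra operator. Differentiating in the gain gives accurate bounds on the transformation and its adjoint. We can then move the transformation onto the test function and never expand the transformed nonlinearity.

The outcome is Theorem \ref{thm:own}, which gives exponential decay under the standing assumptions of \cite{BM} and two explicit smallness conditions. Theorem \ref{thm:BM} deduces from it the theorem of \cite{BM} with its original constants. We change one thing in that statement, namely the interval on which the Lipschitz constants are taken; see \eqref{lip}. Section \ref{sec:example} shows that the statement is false with the interval printed in \cite{BM}.

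The target system, the test against $w_{xx}$ and the invariance argument are taken from \cite{BM}, and Lemma \ref{lem:back} is the linear computation of \cite{SK}. Operators with Bessel kernels that shift the spectral parameter are classical, and go back to Vekua, Erd\'elyi and Lowndes; see \cite[Section 6.1]{KS}. The exponential form and the cosine identity used below only rearrange their series, and we claim no novelty for them. No lemma of \cite{BM} is assumed.

\section{Notation}

For functions on $[0,1]$, we write $\ip{f,g}$ and $\|f\|$ for the inner product and the norm of $L^2$, $\ip{f}:=\ip{1,f}$ for the mean, and $|f|_\infty$ for the max norm. We set $|f|_{H^1}^2:=\|f\|^2+\|f'\|^2$. A star on an operator denotes its $L^2$ adjoint. For kernels, $\|\cdot\|$ and $|\cdot|_\infty$ are taken over $\cT:=\{(x,y):0\le x\le y\le1\}$.

For $f\in\mathscr C^1([0,1])$, we use
\begin{equation}\label{basic}
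\|f\|^2\le\ip{f}^2+\tfrac19\|f'\|^2,\qquad
|f|_\infty\le|\ip{f}|+\tfrac1{\sqrt3}\|f'\|,
\end{equation}
and also $\|f\|\le\frac13\|f'\|$ when $f(0)=f(1)=0$. The two $L^2$ bounds are Wirtinger's inequalities, with $\pi$ replaced by $3$. The max norm bound is the Cauchy--Schwarz inequality applied to $f(x)-\ip f=\int_0^xyf'\,dy-\int_x^1(1-y)f'\,dy$.

\section{System Description}

The plant is
\[
\Sigma:\qquad z_t=(\alpha(z)z_x)_x,\qquad z_x(0,t)=z_x(1,t)=0,\qquad z(\cdot,0)=z_o,
\]
for $x\in[0,1]$ and $t\ge0$, and the measurement is $z(1,t)$. Solutions are classical. Of their regularity we use only that they are continuous on $[0,1]$ and up to $t=0$, together with one time derivative and two space derivatives. The standing assumptions are those of \cite{BM}.

\begin{assumption}\label{as1}
The diffusivity $\alpha$ is positive and of class $\mathscr C^2$ on $\mathbb R$. The initial state lies in a H\"older space $\mathscr H^{2+\beta}([0,1])$, with $0<\beta<1$, and $z_o'(0)=z_o'(1)=0$.
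\end{assumption}

\begin{assumption}\label{as2}
The bounds $|z|\le M$, $|z_x|\le M'$ and $|z_{xx}|\le M''$ hold on $[0,1]\times[0,+\infty)$.
\end{assumption}

For the solvability of $\Sigma$, see \cite[Chapter V]{LSU}. Since $z_x$ vanishes at both ends of the interval, Assumption \ref{as2} also gives
\begin{equation}\label{zx}
2|z_x|\le M''.
\end{equation}

\section{Observer Design}

Fix design parameters $a,\sigma>0$, and put
\[
k:=\frac{\sigma}{2a},\qquad u(x,y):=\frac k2(y^2-x^2),\qquad
\phi(s):=\sum_{n\ge0}\frac{s^n}{n!\,(n+1)!}.
\]
Written as series, the Bessel kernels of \cite{BM,SK} are
\[
p(x,y):=-ky\,\phi(u(x,y)),\qquad l(x,y):=-ky\,\phi(-u(x,y)).
\]
They define the operators
\[
(\cP f)(x):=f(x)-\int_x^1p(x,y)f(y)\,dy,\qquad
(\cL f)(x):=f(x)+\int_x^1l(x,y)f(y)\,dy.
\]
Let $(\cV f)(x):=\int_x^1yf(y)\,dy$. By induction, $\cV^{n+1}$ has the kernel $y\,((y^2-x^2)/2)^n/n!$. Hence
\begin{equation}\label{exp}
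\cP=\exp(k\cV),\qquad \cL=\exp(-k\cV)=\cP^{-1}.
\end{equation}

With the gain $p_1(x):=-ap_y(x,1)$ and the estimation error $e:=z-\hat z$, the observer reads
\[
\hat\Sigma:\qquad \hat z_t=(\alpha(\hat z)\hat z_x)_x+p_1(x)e(1,t),\qquad
\hat z_x(0,t)=0,\qquad \hat z_x(1,t)=ke(1,t).
\]
As in \cite{BM}, a classical solution $\hat z$ on $[0,+\infty)$ is taken as given. Our estimates hold equally on any shorter interval of existence. At each time, the error satisfies
\begin{equation}\label{robin}
e'(0)=0,\qquad e'(1)=-ke(1).
\end{equation}
We write $e_o:=e(\cdot,0)$, and denote by $\mathscr E_o(\omega)$ the set of functions in $\mathscr H^{2+\beta}([0,1])$ that satisfy \eqref{robin} and have $H^1$ norm at most $\omega$.

\section{Main Results}

We first fix the constants. Let $\bar\delta:=\max_{|\tau|\le M}|\alpha(\tau)-a|$ and
\begin{equation}\label{lip}
L_\alpha(s):=\max_{|\tau|\le M+s}|\alpha'(\tau)|,\qquad
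L_{\alpha'}(s):=\max_{|\tau|\le M+s}|\alpha''(\tau)|.
\end{equation}
In \cite{BM}, these maxima are taken over $|\tau|\le s$. They are used there in bounds such as $|\alpha(z)-\alpha(\hat z)|\le L_\alpha(|e|)|e|$, which need an interval containing $z$ and $\hat z$. This is the correction announced above.

The constants that depend only on $k$ are
\[
\bar k:=\max\{1,k\},\quad \kappa^2:=1+\frac k9,\quad m^2:=1+\|p\|^2,\quad
C^2:=\|p_{xx}\|^2+\max_x\,(p_x(x,x)-k)^2,
\]
with $\kappa,m,C>0$. To a radius $\omega>0$ we associate $\rho:=\sqrt2\,\bar k(1+|p|_\infty)\omega$, $L_1:=L_\alpha(\rho)$, $L_2:=L_{\alpha'}(\rho)$, and
\begin{gather*}
\delta:=\bar\delta+L_1\rho,\qquad d:=\bar\delta+\tfrac94L_1\rho,\qquad
\nu:=\sqrt2L_1M''+L_2(M')^2,\\
\eta_1:=4k\big(\sqrt3+\|p\|\big)\delta+\tfrac{4k}{\sqrt3}\big(1+\|p\|\big)L_1M',\qquad
\eta_2:=\tfrac{4\kappa^2}{a}\big(C^2d^2+m^2\nu^2\big).
\end{gather*}
The transformed error is $w:=\cL e$, and our Lyapunov functional is
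\begin{equation}\label{N}
N^2:=3\ip w^2+\|w_x\|^2,\qquad N\ge0.
\end{equation}

The first three lemmas involve neither time nor $\alpha$. In them, $e$ is any function in $\mathscr C^2([0,1])$ and $w=\cL e$. Since $e=\cP w$, we have $e(1)=w(1)$ and
\begin{align}
e'&=w'-kxw-\int_x^1p_xw\,dy,\label{ex}\\
e''&=w''-kxw'+(p_x(x,x)-k)w-\int_x^1p_{xx}w\,dy.\label{exx}
\end{align}

\begin{lemma}[\cite{SK}]\label{lem:back}
Condition \eqref{robin} is equivalent to $w'(0)=w'(1)=0$. When it holds,
\[
\cL\big(ae''-p_1e(1)\big)=aw''-\sigma w.
\]
\end{lemma}

\begin{proof}
The series gives $p_x(0,y)=0$, $(p_x+p_y)(x,x)=-k$ and $p_{yy}-p_{xx}=2kp$. The first claim thus follows from \eqref{ex}. Two integrations by parts give
\[
\cP w''=w''-kxw'-p_y(x,x)w+p_y(x,1)w(1)-\int_x^1p_{yy}w\,dy.
\]
Subtracting this from \eqref{exx} leaves $e''-\cP w''=-2ke+p_1e(1)/a$. Now apply $a\cL$.
\end{proof}

We next draw three consequences from \eqref{exp}.

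\begin{lemma}\label{lem:flow}
Let $\varphi(x):=\cos(\sqrt{2k}\,x)$. Then
\[
\cL^*1=\varphi,\qquad \|w'\|^2\le\|e'\|^2+ke(1)^2.
\]
If $w'(0)=w'(1)=0$, then also $\|\cL^*w''\|\le\kappa\|w''\|$.
\end{lemma}

\begin{proof}
We have $(\cV^*f)(x)=x\int_0^xf$, so $(\cV^*)^n1=2^nn!\,x^{2n}/(2n)!$. Summing the exponential series gives $\cL^*1=\varphi$.

Let $f:=\exp(-s\cV)e$. Then $f(1)=e(1)$ and $\partial_sf'=xf$, so
\[
\frac{d}{ds}\|f'\|^2=\int_0^1x(f^2)'\,dx=e(1)^2-\|f\|^2\le e(1)^2.
\]
Integration over $0\le s\le k$ proves the second claim.

Finally, let $v:=\exp(-s\cV^*)w''$, $F(x):=\int_0^xv$ and $G(x):=\int_0^xyF(y)\,dy=O(x^2)$. Then $\partial_sv=-xF$ and $\partial_sF=-G$, so
\begin{align*}
\frac d{ds}\|F\|^2&=-\int_0^1\frac{(G^2)'}{x}\,dx=-G(1)^2-\int_0^1\frac{G^2}{x^2}\,dx\le0,\\
\frac d{ds}\|v\|^2&=-\int_0^1x(F^2)'\,dx\le\|F\|^2.
\end{align*}
At $s=0$ we have $F=w'$. Therefore $\|\cL^*w''\|^2\le\|w''\|^2+k\|w'\|^2$, and $\|w'\|\le\frac13\|w''\|$ completes the proof.
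\end{proof}

The following lemma compares $N$ with the norms of $e$.

\begin{lemma}\label{lem:norms}
The following bounds hold:
\begin{gather}
N\le\sqrt3\,\bar k\,|e|_{H^1},\label{n1}\\
|e(1)|\le\sqrt{2/3}\,N,\qquad |e|_\infty\le\sqrt{2/3}\,(1+|p|_\infty)N,\label{n2}\\
\|e\|\le\tfrac1{\sqrt3}(1+\|p\|)N,\qquad \|e'\|\le(1+\|p\|)N,\label{n3}\\
|e|_{H^1}\le\sqrt2\,mN,\qquad \|e''\|\le\|w''\|+\sqrt2\,CN.\label{n4}
\end{gather}
\end{lemma}

\begin{proof}
From $\cos^2s\le1-s^2+s^4/3$ we get $3\|\varphi\|^2\le3-2k+\frac45k^2$. From \eqref{basic} we get $e(1)^2\le\frac65\|e\|^2+2\|e'\|^2$. Since $\ip w=\ip{\varphi,e}$, Lemma \ref{lem:flow} yields
\[
N^2\le\big(3+\tfrac45k(k-1)\big)\|e\|^2+(1+2k)\|e'\|^2.
\]
Both coefficients are at most $3\bar k^2$, which proves \eqref{n1}.

By \eqref{basic}, $\|w\|\le N/\sqrt3$ and $|w|_\infty\le\sqrt{2/3}\,N$. As $e=\cP w$, this gives \eqref{n2} and the first part of \eqref{n3}. Next, $p_x=kx\,\partial_y[\phi(u)]\ge0$, so \eqref{ex} implies
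\[
|e'(x)-w'(x)|\le kx\,\phi(u(x,1))\,|w|_\infty.
\]
Put $\Phi:=k^2\phi(u)^2$, so that $p^2=y^2\Phi$ and $y\Phi_x+x\Phi_y=0$. The field $xy\Phi\cdot(y,x)$ vanishes on $x=0$ and is tangent to the diagonal. The divergence theorem gives
\[
\int_0^1x^2\Phi(x,1)\,dx=\iint_{\cT}(x^2+y^2)\Phi\le\tfrac43\|p\|^2.
\]
Here we used $\int_0^yx^2\Phi\,dx\le\frac13y^2\int_0^y\Phi\,dx$, which holds because $\Phi$ decreases in $x$. Thus
\[
\|e'\|\le\|w'\|+\tfrac2{\sqrt3}\|p\|\,|w|_\infty,
\]
and \eqref{n3} follows. Combine the last bound with $\|e\|\le(1+\|p\|)\|w\|$ and $|w|_\infty^2\le3\ip w^2+\frac12\|w'\|^2$. By the Cauchy--Schwarz inequality and \eqref{basic},
\[
|e|_{H^1}^2\le m^2\big(2\|w\|^2+\|w'\|^2+\tfrac43|w|_\infty^2\big)
\le m^2\big(6\ip w^2+\tfrac{17}9\|w'\|^2\big)\le2m^2N^2.
\]
Lastly, $c:=\max_x|p_x(x,x)-k|$ is at least $k$, as $p_x(0,0)=0$. Hence \eqref{exx} and \eqref{basic} give
\[
\|e''-w''\|\le c\,(\|w\|+\|w'\|)+\|p_{xx}\|\,\|w\|
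\le C\big(5\|w\|^2+\tfrac43\|w'\|^2\big)^{1/2}\le\sqrt2\,CN.\qedhere
\]
\end{proof}

We return to the estimation error. The next proposition contains the whole nonlinear analysis.

\begin{proposition}\label{prop}
Let Assumptions \ref{as1} and \ref{as2} hold, and suppose that $2\kappa d\le a$. At every time at which $N\le\sqrt3\,\bar k\omega$,
\[
\frac d{dt}N^2\le-(2\sigma-\eta_1-\eta_2)N^2.
\]
\end{proposition}

\begin{proof}
The error satisfies $e_t=ae_{xx}-p_1e(1)+h_x$, with the flux mismatch
\[
h:=(\alpha(\hat z)-a)e_x+(\alpha(z)-\alpha(\hat z))z_x.
\]
By Lemma \ref{lem:back}, $w_t=aw_{xx}-\sigma w+\cL h_x$, and $w_x$ vanishes at both ends. Dividing
\[
\|w_x(t)\|^2-\|w_x(s)\|^2=-\ip{w_{xx}(t)+w_{xx}(s),\,w(t)-w(s)}
\]
by $t-s$ shows that $\|w_x\|^2$ has the derivative $-2\ip{w_{xx},w_t}$. Hence
\begin{equation}\label{energy}
\frac12\frac d{dt}N^2=-\sigma N^2-a\|w_{xx}\|^2+3\ip w\ip{\varphi,h_x}-\ip{\cL^*w_{xx},h_x}.
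\end{equation}
At the time considered, \eqref{n2} and \eqref{n3} give $|e|_\infty\le\rho$ and $\|e_x\|\le\sqrt{3/2}\,\rho\le\frac54\rho$. In particular, $L_1$ and $L_2$ bound $|\alpha'|$ and $|\alpha''|$ between $z$ and $\hat z$, and $|\alpha(\hat z)-a|\le\delta$.

In the first nonlinear term of \eqref{energy}, we integrate by parts. We have $h(0)=0$, $|h(1)|\le k\delta|e(1)|$ and $\|h\|\le\delta\|e_x\|+L_1M'\|e\|$. Moreover, $|\varphi'(x)|\le2kx$. Thus \eqref{n2}, \eqref{n3} and $2+\sqrt2<2\sqrt3$ yield
\begin{align*}
3\,|\ip w\ip{\varphi,h_x}|&\le\sqrt3\,N\big(|h(1)|+\tfrac{2k}{\sqrt3}\|h\|\big)\\
&\le k\Big(\sqrt2\,\delta+2(1+\|p\|)\big(\delta+\tfrac1{\sqrt3}L_1M'\big)\Big)N^2\le\tfrac12\eta_1N^2.
\end{align*}

For the second nonlinear term, we compute
\[
h_x=(\alpha(\hat z)-a)e_{xx}+\alpha'(\hat z)(2z_x-e_x)e_x
+(\alpha(z)-\alpha(\hat z))z_{xx}+(\alpha'(z)-\alpha'(\hat z))z_x^2.
\]
Since $e_x(0)=0$, we have $\|e_x^2\|\le\|e_x\|\,|e_x|_\infty\le\frac54\rho\|e_{xx}\|$. Using \eqref{zx} and then \eqref{n4},
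\begin{align*}
\|h_x\|&\le d\|e_{xx}\|+L_1M''(\|e_x\|+\|e\|)+L_2(M')^2\|e\|\\
&\le d\|e_{xx}\|+\nu|e|_{H^1}\le d\|w_{xx}\|+\sqrt2\,(Cd+m\nu)N.
\end{align*}
By Lemma \ref{lem:flow} and Young's inequality,
\[
|\ip{\cL^*w_{xx},h_x}|\le\Big(\kappa d+\frac a2\Big)\|w_{xx}\|^2+\frac{\kappa^2}a(Cd+m\nu)^2N^2
\le a\|w_{xx}\|^2+\tfrac12\eta_2N^2.
\]
Inserting the two bounds in \eqref{energy} proves the claim.
\end{proof}

The stability result is now immediate.

\begin{theorem}\label{thm:own}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\omega>0$ be such that
\[
2\kappa d\le a,\qquad \lambda:=2\sigma-\eta_1-\eta_2>0.
\]
If $e_o\in\mathscr E_o(\omega)$, then
\[
|e(\cdot,t)|_{H^1}\le\sqrt6\,\bar km\,|e_o|_{H^1}\exp(-\lambda t/2)\qquad\forall t\ge0.
\]
\end{theorem}

\begin{proof}
By \eqref{n1}, $N(0)\le\sqrt3\,\bar k\omega$. By Proposition \ref{prop}, $N^2$ has a negative derivative whenever $N=\sqrt3\,\bar k\omega$, so $N$ never exceeds this level. The proposition therefore applies at all times, and $N(t)\le N(0)\exp(-\lambda t/2)$. We conclude with \eqref{n1} and \eqref{n4}.
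\end{proof}

\begin{remark}
The precise form of Lemmas \ref{lem:flow} and \ref{lem:norms} matters only for the values of the constants. If unspecified constants depending on $k$ are acceptable, it suffices to know that $\cP$ and $\cL$ are bounded on $L^2$, $H^1$ and $H^2$, and that $\cL^*1$ is smooth. When $\alpha\equiv a$, we have $d=\eta_1=\eta_2=0$, so Theorem \ref{thm:own} is global, with $\lambda=2\sigma$.
\end{remark}

It remains to check that Theorem \ref{thm:own} contains the theorem of \cite{BM}. That theorem is stated, for a radius $\omega^*>0$, in terms of
\[
M_q:=\max\big\{3,\ 2(1+\|q\|^2),\ 3(k^2+\|q_x\|^2)\big\}\quad(q=p,l),\qquad
E^*:=\tfrac12M_l(\omega^*)^2,
\]
and of the values $\varepsilon_6,\varepsilon_7,\varepsilon_8$ at $(E^*,\bar\delta)$ of three functions listed in \cite[Table 1]{BM}. Each is a sum of nonnegative terms, and we quote only those that we need. Put $r:=2(1+|p|_\infty)\sqrt{E^*}$, $\ell^2:=1+\|l\|^2$ and
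\[
Q_1:=\ell^2\big(8\bar\delta^2+16L_\alpha(r)^2r^2\big),\qquad
Q_2:=\ell^2\big(16L_\alpha(r)^2(M'')^2+32L_{\alpha'}(r)^2(M')^4\big).
\]
Keeping the terms of that table with the coefficients $\gamma_1,\gamma_2,\gamma_3,\gamma_7$ and $\gamma_{12},\dots,\gamma_{15}$, we read off
\begin{equation}\label{table}
\varepsilon_6\ge(\gamma_1+\gamma_3)\bar\delta+(\gamma_1r+\gamma_2)L_\alpha(r)+\frac{C^2Q_1+m^2Q_2}{a},
\qquad \varepsilon_8\ge\frac{Q_1}{2a},
\end{equation}
where
\begin{equation}\label{gam}
\gamma_1\ge3(k^2+\|p_x\|^2)+4k,\qquad \gamma_2\ge k(3+2\|p\|^2)M',\qquad \gamma_3\ge4k.
\end{equation}
The bound on $\gamma_1$ uses $\sup_x|l_y(x,x)|\ge|l_y(0,0)|=k$. Two kernel inequalities link these quantities to ours.

\begin{lemma}\label{lem:ker}
We have $\|p\|\le\frac k2+\frac1{\sqrt2}\|p_x\|$ and $\kappa^2\le\frac{19}{18}\ell^2$.
\end{lemma}

\begin{proof}
For the first bound, apply the Cauchy--Schwarz inequality in $p(x,y)=-ky-\int_x^yp_x(s,y)\,ds$. For the second, the alternating series gives $\phi(-u)\ge1-u/2$ when $0\le u\le2$, and $u\le ky(y-x)$ on $\cT$. Writing $s_+:=\max\{s,0\}$, we obtain
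\[
\|l\|^2\ge\int_0^1\!\!\int_0^yk^2y^2\Big(1-\frac{kys}2\Big)_+^2ds\,dy
=\int_0^1\frac{2ky}3\Big[1-\Big(1-\frac{ky^2}2\Big)_+^3\Big]dy\ge\frac k3-\frac16.
\]
Hence $\kappa^2\le\frac{19}{18}+\frac13\|l\|^2$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{BM}, with the Lipschitz constants \eqref{lip}}]\label{thm:BM}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\omega^*>0$ be such that
\[
\varepsilon_6<2\sigma,\qquad \varepsilon_7<a+\sigma,\qquad \varepsilon_8<a/2.
\]
Put $\sigma^*:=\min\{2\sigma-\varepsilon_6,\ 2(a+\sigma)-2\varepsilon_7\}$. For $e_o\in\mathscr E_o(\omega^*)$ and $t\ge0$,
\begin{align*}
|e(\cdot,t)|_{H^1}&\le\sqrt{M_pM_l}\,|e_o|_{H^1}\exp(-\sigma^*t/2),\\
|e(\cdot,t)|_\infty&\le\sqrt{2M_pM_l}\,|e_o|_{H^1}\exp(-\sigma^*t/2).
\end{align*}
Moreover, both bounds hold with $2\sigma-\varepsilon_6$ in place of $\sigma^*$, even without the condition on $\varepsilon_7$.
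\end{theorem}

\begin{proof}
Take $\omega=\omega^*$. Since $M_l\ge3\bar k^2$ and $M_p\ge2m^2$, we have $\sqrt6\,\bar km\le\sqrt{M_pM_l}$ and $r\ge\sqrt3\rho$. In particular, $L_1\le L_\alpha(r)$ and $L_2\le L_{\alpha'}(r)$. By the Cauchy--Schwarz inequality,
\[
\ell^2d^2\le\big(\tfrac18+\tfrac{27}{256}\big)Q_1,\qquad
\ell^2\nu^2\le\big(\tfrac18+\tfrac1{32}\big)Q_2.
\]
Both factors are below $\frac9{38}$, so Lemma \ref{lem:ker} gives $4\kappa^2d^2\le Q_1$ and $4\kappa^2\nu^2\le Q_2$. Consequently,
\[
4\kappa^2d^2\le2a\varepsilon_8<a^2,\qquad \eta_2\le(C^2Q_1+m^2Q_2)/a.
\]
Next, Lemma \ref{lem:ker} and \eqref{gam} give $4k\|p\|\le3k^2+2\|p_x\|^2\le\gamma_1-4k$. Thus $4k(\sqrt3+\|p\|)$ is at most $\gamma_1+\gamma_3$, and also at most $\sqrt3\gamma_1$. Since $\frac4{\sqrt3}(1+s)\le3+2s^2$ for all real $s$, it follows that
\[
\eta_1\le(\gamma_1+\gamma_3)\bar\delta+(\gamma_1r+\gamma_2)L_\alpha(r).
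\]
By \eqref{table}, $\eta_1+\eta_2\le\varepsilon_6$. Theorem \ref{thm:own} therefore applies with $\lambda\ge2\sigma-\varepsilon_6\ge\sigma^*$, and gives the first bound. The second follows because \eqref{basic} implies $|e|_\infty\le\sqrt2\,|e|_{H^1}$.
\end{proof}

\begin{remark}
Our argument also avoids two steps of \cite{BM} that would need repair. The expansion in the proof of Proposition 3 there has $\alpha(z)-a$, instead of $\alpha'(z)$, as the factor of $z_x^2-\hat z_x^2$. Also, adding the bounds given there on $\|e\|^2$ and $\|e_x\|^2$ produces a sum of two entries of $M_p$, not their maximum. By Theorem \ref{thm:BM}, neither point affects the statement.
\end{remark}

\section{Example}\label{sec:example}

We show that Theorem \ref{thm:BM} fails if the maxima in \eqref{lip} are taken over $|\tau|\le s$. The reason is that the hypotheses then say nothing about $\alpha$ at some values taken by $\hat z$. This section is not used in the proofs above.

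Let $a=\sigma=1$, so that $k=\frac12$ and $\varphi(x)=\cos x$. We first find a slowly decaying mode for a constant diffusivity $b$ slightly below $1$. Consider
\begin{equation}\label{eig}
w''+(\theta-1)w+(b-1)\cL\big((\cP w)''\big)=0,\qquad \ip w=1,
\end{equation}
for $\theta\in\mathbb R$ and $w\in\mathscr C^2([0,1])$ with $w'(0)=w'(1)=0$. One solution is $(w,\theta,b)=(1,1,1)$. The derivative there with respect to $(w,\theta)$ is $(v,\tau)\mapsto(v''+\tau,\ip v)$, an isomorphism onto $\mathscr C([0,1])\times\mathbb R$. The implicit function theorem thus provides solutions for $b$ near $1$, continuous in $b$. By Lemma \ref{lem:back}, $f:=\cP w$ satisfies \eqref{robin} and
\[
bf''-p_1f(1)=-\theta f.
\]
Taking the mean in \eqref{eig} gives $\theta-1=(1-b)\ip{\varphi,f''}$. At $b=1$ we have $f=\cP1\ge1$, and \eqref{ex} gives $f'\le0$. Hence, at $b=1$,
\[
\ip{\varphi,f''}=-\tfrac12\cos1+\int_0^1f'(x)\sin x\,dx<0.
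\]
We can therefore fix $b\in(0,1)$ for which $f>0$ and $0<\theta<1$.

Now take $z\equiv1$, $M=1$ and $M'=M''=0$. Choose $\omega^*$ so that $r=1$, put $A:=\omega^*/|f|_{H^1}$, and choose $T$ with $\exp((1-\theta)T)>\sqrt{M_pM_l}$. Let $\alpha$ be smooth and positive, equal to $1$ on $(-\infty,1]$ and to $b$ on $[1+A\exp(-\theta T)\min f,+\infty)$. Then
\[
\hat z(x,t)=1+Af(x)\exp(-\theta t)
\]
solves $\hat\Sigma$ on $[0,T]$, with $e_o=-Af\in\mathscr E_o(\omega^*)$. It is the only classical solution with these data, by the usual $L^2$ estimate for the difference of two solutions.

Here $\bar\delta=0$, and the uncorrected $L_\alpha(s)$ and $L_{\alpha'}(s)$ vanish for $s\le r$. Every term of $\varepsilon_6,\varepsilon_7,\varepsilon_8$ in \cite[Table 1]{BM} has one of these quantities as a factor. The three conditions thus hold, with $\sigma^*=2$. However,
\[
|e(\cdot,T)|_{H^1}=|e_o|_{H^1}\exp(-\theta T)>\sqrt{M_pM_l}\,|e_o|_{H^1}\exp(-\sigma^*T/2).
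\]

\section{Conclusion and Research Perspectives}

The estimate of \cite{BM}, with the Lipschitz constants \eqref{lip}, follows from the single identity \eqref{energy} and from $L^2$ bounds on the flux mismatch and its derivative. We have not optimized the constants in Theorem \ref{thm:own}, and a weight in \eqref{N} that depends on $k$ may enlarge the certified region. The argument remains perturbative. It does not decide the question, raised in \cite{BM}, of whether this observer converges globally.

\begin{thebibliography}{9}

\bibitem{BM}
M. C. Belhadjoudja and K. A. Morris.
Region of attraction of a backstepping observer for the quasilinear heat equation.
arXiv:2604.25815, 2026.

\bibitem{BM2}
M. C. Belhadjoudja and K. A. Morris.
Global $L^1$ exponential observer for the quasilinear diffusion equation.
arXiv:2610.06546, 2026.

\bibitem{CVKB}
J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin.
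Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping.
\emph{SIAM J. Control Optim.}, 51(3):2005--2035, 2013.

\bibitem{KS}
V. V. Katrakhov and S. M. Sitnik.
Transmutation method and boundary-value problems for singular elliptic equations.
arXiv:2210.02246, 2022.

\bibitem{LSU}
O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva.
\emph{Linear and Quasi-linear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{SK}
A. Smyshlyaev and M. Krstic.
Backstepping observers for a class of parabolic PDEs.
\emph{Systems Control Lett.}, 54(7):613--625, 2005.

\bibitem{vazquez}
J. L. V\'azquez.
\emph{The Porous Medium Equation: Mathematical Theory}.
Clarendon Press, 2006.

\end{thebibliography}

\end{document}
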